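# Which weights can replace the Dirichlet? Exact regret of weighted bootstrap strategies in stochastic bandits

Claude

*Autonomous unpublished manuscript*

*A false balance is abomination to the Lord: but a just weight is his delight.*
— Proverbs 11:1

## Abstract

Dirichlet sampling plays the arm whose past rewards have the largest randomly weighted average, the weights being exponential. Bootstrap theory suggests that any weights with unit mean and variance should do as well. We determine the regret for general light tailed weights and find that it depends on their whole moment generating function $M$.

For bounded rewards, the regret is logarithmic on every instance if and only if $M(x)\ge 1/(1-x)$ for all $x<1$. Otherwise it is polynomial on some instance, and we compute the worst-case exponent. The exponential law is the only one that is asymptotically optimal.

For rewards of unknown scale, random subsampling takes over. Keeping each reward with probability $1/2$ is the best choice for symmetric distributions. For $\rho$-second order sub-Gaussian distributions, the critical probability is of order $\rho/\sqrt{\log(1/\rho)}$. We also prove logarithmic regret for linear Dirichlet sampling on finite action sets, without variance inflation.

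## Outline and contributions

Saux (2024, Chapter 7) recasts Dirichlet sampling as a weighted bootstrap whose weight law is an input of the algorithm. Exponential weights recover the optimal policy of Riou and Honda (2020). The heuristic analysis of that chapter uses bounded weights with the same first two moments, which have the same Gaussian approximation. We ask whether such a substitution is harmless: **given a model for the rewards, which weight laws achieve logarithmic regret, and which one is best?**

Section 1 gives the regret exponent and the logarithmic constant for general weights and rewards (Theorem 1.3). Sections 2 and 3 contain the proof. Section 4 answers the question for bounded, symmetric and second order sub-Gaussian rewards. Section 5 treats linear bandits.

**Comparison with prior work.** Earlier results concern particular weights.

- Eckles and Kaptein (2014) studied double-or-nothing weights empirically.
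- Vaswani et al. (2018) proved nearly linear regret for Efron's bootstrap. They also noted that exponential weights give Thompson sampling on Bernoulli arms.
- Gamma weights on Bernoulli arms give tempered posteriors, for which Jaiswal et al. (2023) obtained upper bounds.
- Kveton et al. (2019) and Wan et al. (2023) obtained logarithmic regret by adding a number of pseudo-rewards proportional to the sample size. Here this number is fixed.
- Khorasani and Weyer (2023) built an optimistic index for symmetric rewards from many of the half-samples of Hartigan (1969). Here one half-sample per round suffices.

To our knowledge, no characterisation of the admissible weight laws was known, nor the uniqueness of the optimal one.

Several of our tools are borrowed. Large deviations of weighted bootstraps are studied by Barbe and Bertail (1995) and Trashorras and Wintenberger (2014), and the effect of isolated outliers by Maïda et al. (2007). Fan and Glynn (2021) derive polynomial regret for misspecified KL-UCB from an unlucky start of the best arm, and our lower bound uses the same mechanism. The convexity fact behind Theorem 4.1, that affine e-variables for a bounded mean dominate all others, appears in Clerico (2024).

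## 1 Weighted bootstrap policies

**Assumption 1.1** (Regular light tailed weights). *The weight $Z$ is nonnegative, not almost surely constant, and has mean $1$. The limit $a=\lim_{z\to\infty}-z^{-1}\log\mathbb P(Z>z)$ exists in $(0,\infty]$.*

This assumption is in force throughout. It covers bounded, Poisson and Gamma weights. We write
$$M(x)=\mathbb E[e^{xZ}],\qquad \Lambda=\log M,\qquad \pi_0=\mathbb P(Z=0).$$
The function $M$ is finite on $(-\infty,a)$ and infinite on $(a,\infty)$. It increases from $M(-\infty)=\pi_0$, and $\Lambda(x)\ge x$.

**The policy.** There are $K\ge2$ arms with laws $\nu_k$, means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_k=\mu_1-\mu_k$. At each round, an arm with $n$ past rewards draws fresh i.i.d. copies of $Z$ and computes the index
$$\widetilde\mu^k=\frac{\sum_{i=1}^nZ_iY_i^k+\sum_{j=1}^qZ_{n+j}}{\sum_{i=1}^{n+q}Z_i},\qquad\text{with } \frac00=+\infty. \tag{1}$$
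The last $q$ weights belong to exploration rewards equal to $1$. An arm with the largest index is pulled. Up to the convention for $0/0$, this is the multiarmed case of Algorithm 6 of Saux (2024).

We denote by $N_T^k$ the number of pulls of arm $k$, and by $\mathcal R_T=\sum_k\Delta_kN_T^k$ the pseudo regret. We consider two settings.

- **Setting (B), bounded.** Rewards lie in $[0,1]$, $\mu_1<1$, and $q\ge1$ is fixed. All thresholds $r$ below are less than $1$, and we set $\bar\lambda(r)=a/(1-r)$.
- **Setting (S), scale-free.** We have $q=0$ and $\pi_0>0$, and every arm satisfies $\mathbb E[e^{cZ|Y|}]<\infty$ for some $c>0$. We set $\bar\lambda(r)=\infty$.

For bounded weights, setting (S) allows all light tailed rewards.

**Definition 1.2** (Rate and recovery exponent). *We define*
$$I_k(r)=\sup_{0\le\lambda<\bar\lambda(r)}-\mathbb E_{Y\sim\nu_k}\big[\Lambda(\lambda(Y-r))\big],$$
$$s^\star(r)=\sup\Big\{s>0:\ \mathbb E_{Y\sim\nu_1}\big[M(\lambda(Y-r))^{-s}\big]\le1\ \text{ for all }0\le\lambda<\bar\lambda(r)\Big\},$$
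*with $\sup\emptyset=0$.*

By Jensen's inequality, every $s\in(0,s^\star(r))$ satisfies the defining inequality. The function $I_k$ is nondecreasing and $s^\star$ is nonincreasing. The one-sided limits in the next theorem therefore agree except at countably many points.

**Theorem 1.3** (Exact regret of the weighted bootstrap). *In both settings, the following hold.*

*(i) The regret exponent satisfies*
$$\big(1-s^\star(\mu_2-)\big)_+\le\liminf_{T\to\infty}\frac{\log(1+\mathbb E[\mathcal R_T])}{\log T}\le\limsup_{T\to\infty}\frac{\log(1+\mathbb E[\mathcal R_T])}{\log T}\le\big(1-s^\star(\mu_2+)\big)_+ .$$

*(ii) If $s^\star(\mu_2+)>1$, then $\mathbb E[\mathcal R_T]=\mathcal O(\log T)$ and $\limsup_T\mathbb E[N_T^k]/\log T\le1/I_k(\mu_1-)$ for $k\ge2$.*

*(iii) If $Z$ is unbounded or $\pi_0>0$, then $\liminf_T\mathbb E[N_T^k]/\log T\ge1/I_k(\mu_1+)$ for $k\ge2$.*

The condition $s^\star(r)\ge1$ says that each $1/M(\lambda(Y-r))$ is an e-variable under the best arm. In this sense, choosing the weights amounts to choosing a model for the rewards.

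We record one consequence of the definition. If $\bar\lambda(r)=\infty$ and $\mathbb P(Y^1<r)>0$, letting $\lambda\to\infty$ gives
$$s^\star(r)\le\frac{\log\mathbb P(Y^1<r)}{\log\pi_0}, \tag{2}$$
where the right-hand side is $0$ if $\pi_0=0$.

## 2 Technical detour: boundary crossing probabilities for general weights

Let $\mathbb Y$ denote the reward sequences of all arms, drawn in advance. The boundary crossing probability $G_n^k(r)$ is the probability, given $\mathbb Y$, that the index of arm $k$ with $n$ rewards is at least $r$. By the convention in (1),
$$G_n^k(r)=\mathbb P\Big(\sum_{i\le n}Z_i(Y_i^k-r)+(1-r)\sum_{j\le q}Z_{n+j}\ge0\ \Big|\ \mathbb Y\Big).$$
We drop $k$ when the arm is clear. Constants $c,C>0$ may change from line to line and never depend on $n$ or $T$.

**Lemma 2.1** (Elementary bounds). *Consider an arm with mean $\mu$.*

*(i) For $0\le\lambda<\bar\lambda(r)$, we have $G_n(r)\le C_\lambda\prod_{i\le n}M(\lambda(Y_i-r))$ for some $C_\lambda<\infty$.*

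*(ii) If $r>\mu$, then $\mathbb E[G_n(r)]\le Ce^{-cn}$. If $r<\mu$, then $\mathbb E[1-G_n(r)]\le Ce^{-cn}$.*

*(iii) If $Z$ is unbounded or $\pi_0>0$, then $G_n(r)\ge c_n$ for some deterministic $c_n>0$.*

*Proof of Lemma 2.1.* Part (i) is Markov's inequality for the exponential of the weighted sum. Part (ii) is the Cramér–Chernoff bound for the i.i.d. light tailed variables $Z_i(Y_i-r)$.

For (iii), all weights vanish with probability $\pi_0^{n+q}$. If $\pi_0=0$, we are in setting (B) with $Z$ unbounded. It then suffices that $Z_1,\dots,Z_n\le1$ and $Z_{n+1}\ge n/(1-r)$. ∎

**Lemma 2.2** (Lower bound for finitely many values). *Fix values $y_1,\dots,y_J$, taken in $[0,1]$ in setting (B). Consider deterministic datasets with $n_j$ copies of $y_j$, where $n_j/n\to Q_j$ along a sequence of integers $n\to\infty$. In setting (B), assume $\sum_jQ_j=1$. Let*
$$I(Q,r)=\sup_{0\le\lambda<\bar\lambda(r)}-\sum_{j:Q_j>0}Q_j\Lambda(\lambda(y_j-r)).$$

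*(i) For every $\varepsilon>0$, we have $\liminf n^{-1}\log\mathbb P(\widetilde\mu\ge r-\varepsilon)\ge-I(Q,r)$.*

*(ii) In setting (B) with $a<\infty$, the same bound holds for $\mathbb P(|\widetilde\mu-\max(r,m_Q)|\le\varepsilon)$, where $m_Q=\sum_jQ_jy_j$. It remains true if an exploration reward equal to $0$ is added.*

*Proof of Lemma 2.2.* **Duality.** Sums run over the $j$ with $Q_j>0$. The Cramér transform $\Lambda^\star$ of $Z$ has compact sublevel sets and is infinite on $(-\infty,0)$. It satisfies $\Lambda^\star(1)=0$ and $\Lambda^\star(0)=-\log\pi_0$. For a vector $w\ge0$, define
$$c(w)=aw_0+\sum_jQ_j\Lambda^\star(w_j),\qquad g(w)=(1-r)w_0+\sum_jQ_jw_j(y_j-r).$$
If $\bar\lambda(r)=\infty$, we impose $w_0=0$ and drop the term $aw_0$.

The function $V(t)=\inf\{c(w):g(w)\ge t\}$ is convex, proper and lower semicontinuous. Its conjugate equals $\sum_jQ_j\Lambda(\lambda(y_j-r))$ for $0\le\lambda\le\bar\lambda(r)$, and $+\infty$ elsewhere. The Fenchel–Moreau theorem gives $V(0)=I(Q,r)$, since by concavity the endpoint $\bar\lambda(r)$ does not change the supremum. We may assume that this value is finite. Let $w$ attain it, and set $W=w_0+\sum_jQ_jw_j$.

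**Realising the weights.** If $W=0$, the event that all weights vanish has probability $e^{-n(c(w)+o(1))}$, which proves (i). If $W>0$, fix $\eta>0$ and consider the following independent events:

- for each $j$ with $Q_j>0$, the average weight of the copies of $y_j$ is within $\eta$ of $w_j$;
- if $q\ge1$, the first exploration weight is within $\eta n$ of $w_0n$;
- the remaining $o(n)$ weights sum to at most $\eta n$.

We apply Cramér's theorem (Dembo and Zeitouni, 2009, Theorem 2.2.3) to the first, Assumption 1.1 to the second, and Markov's inequality to the third. Their intersection has probability at least $e^{-n(c(w)+o(1))}$. On it, for small $\eta$ and large $n$, the index is within $\varepsilon$ of $r+g(w)/W\ge r$. This proves (i).

For (ii), let $\mathbf 1=(0,1,\dots,1)$, which has zero cost. If $m_Q\ge r$, use $w=\mathbf 1$. Otherwise $g(\mathbf 1)<0$, so moving $w$ towards $\mathbf 1$ gives $g(w)=0$ without increasing the cost. The point $\big(\frac{r-m_Q}{1-r},1,\dots,1\big)$ also has $g=0$ and finite cost. Mixing in a small proportion of it ensures $W>0$ at an arbitrarily small extra cost, and the same events conclude the proof. ∎

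The regret depends on how small $G_n$ can be on unlucky samples. The next result controls this.

**Proposition 2.3** (Negative moments and typical decay). *Let $r<r'$.*

*(i) For the best arm, if $r'<\mu_1$ and $0<s<s^\star(r')$, then $\sum_n\mathbb E\big[G_n(r)^{-s}\mathbb 1_{G_n(r)<1/2}\big]<\infty$.*

*(ii) For any arm $k$, almost surely $\limsup_n-n^{-1}\log G_n^k(r)\le I_k(r')$.*

*Proof of Proposition 2.3.* **Discretisation.** Let $\varepsilon=(r'-r)/2$ and $A\ge1$. If $|Y|\le A$, let $\widehat Y$ be $Y$ rounded down to $\varepsilon\mathbb Z$. Otherwise let $\widehat Y$ be a symbol $\dagger$. This symbol never occurs in setting (B), where we omit the corresponding terms. The law $\widehat\nu$ of $\widehat Y$ has finite support.

Requiring zero weights on the $n_\dagger$ symbols gives $G_n(r)\ge\underline G_n:=\pi_0^{n_\dagger}\widehat G_n(r)$, where $\widehat G_n$ is computed on the remaining rounded rewards. The quantity $\underline G_n$ depends only on the empirical law $Q_n$ of $\widehat Y_1,\dots,\widehat Y_n$.

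Define $f_\lambda(y)=-\Lambda(\lambda(y-r-\varepsilon))$ and $f_\lambda(\dagger)=\log(1/\pi_0)$. By Lemma 2.2 (i), whenever $Q_n\to Q$,
$$\limsup-\frac1n\log\underline G_n\le\sup_{0\le\lambda<\bar\lambda(r')}\int f_\lambda\,dQ. \tag{3}$$
Since rounding loses at most $\varepsilon$, we also have
$$f_\lambda(\widehat Y)\le F^A_\lambda(Y):=-\Lambda(\lambda(Y-r'))\mathbb 1_{|Y|\le A}+\log(1/\pi_0)\mathbb 1_{|Y|>A}. \tag{4}$$

**Proof of (i).** If $Z$ is bounded and $\pi_0=0$, then (2) forces $Y\ge r'$ almost surely, so $G_n(r)=1$. Otherwise each term of the series is finite by Lemma 2.1 (iii).

Fix $s<s'<s^\star(r')$. There are polynomially many possible values of $Q_n$, and each value $Q$ has probability at most $e^{-n\mathrm{KL}(Q\|\widehat\nu)}$. Select the value that contributes most to $\mathbb E[\underline G_n^{-s'}]$, and pass to convergent subsequences. Then (3), the Donsker–Varadhan inequality and (4) give
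$$\begin{aligned}\limsup\frac1n\log\mathbb E[G_n(r)^{-s'}]&\le\sup_{Q,\lambda}\Big\{s'\!\int f_\lambda\,dQ-\mathrm{KL}(Q\|\widehat\nu)\Big\}\\&\le\sup_\lambda\log\mathbb E\big[e^{s'F_\lambda^A(Y)}\big]\le\log\big(1+\pi_0^{-s'}\mathbb P(|Y|>A)\big).\end{aligned}$$
Letting $A\to\infty$ shows that $\mathbb E[G_n(r)^{-s'}]\le e^{o(n)}$.

By Lemma 2.1 (ii), $\mathbb P(G_n(r)<1/2)\le Ce^{-cn}$. Hölder's inequality now shows that the terms of the series decay exponentially.

**Proof of (ii).** Almost surely $Q_n\to\widehat\nu$. By (3) and (4), the limsup is at most $\sup_\lambda\phi_A(\lambda)$, where $\phi_A(\lambda)=\mathbb E[F^A_\lambda(Y)]$. In setting (B), this supremum is $I_k(r')$.

In setting (S), we have $-\Lambda\le\log(1/\pi_0)$. Hence $\phi_A$ decreases to $\phi(\lambda)=-\mathbb E[\Lambda(\lambda(Y-r'))]$ as $A\to\infty$. It remains to show that the suprema converge.

If $Y\le r'$ almost surely, then $\phi_A\le\phi+\log(1/\pi_0)\mathbb P(|Y|>A)$, and we are done. Otherwise, choose $A_0$ with $b=\mathbb E[(Y-r')_+\mathbb 1_{|Y|\le A_0}]>0$. For $A\ge A_0$ we have $\phi_A(\lambda)\le\log(1/\pi_0)-b\lambda$ and $\phi_A(0)\ge0$. The suprema can thus be restricted to one compact interval. On it, the functions $\phi_A$ are upper semicontinuous by Fatou's lemma and decrease in $A$, so their suprema converge to that of $\phi$. ∎

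## 3 Regret analysis

Let $D_T(r)$ be the number of rounds up to $T$ in which all indices are less than $r$. Let $U_T^k(r)$ be the number of rounds in which arm $k$ is pulled with an index at least $r$. The first part of the next lemma is the argument of Agrawal and Goyal (2013).

**Lemma 3.1** (Counting rounds). *For every arm $k$,*
$$\mathbb E[D_T(r)\mid\mathbb Y]\le\sum_{n\ge0}\min\Big(T,\frac1{G_n^k(r)}-1\Big).$$
*If $r>\mu_k$, then $\mathbb P(U_T^k(r)>L)\le CTe^{-cL}$ for all $L\ge0$, and*
$$\limsup_{T\to\infty}\frac{\mathbb E[U_T^k(r)]}{\log T}\le\frac1{I_k(r)}<\infty.$$

*Proof of Lemma 3.1.* Condition on $\mathbb Y$. Consider the rounds in which arm $k$ has $n$ rewards and all other indices are less than $r$. In each of them, the index of arm $k$ reaches $r$ with conditional probability $G_n^k(r)$. Such a success causes a pull of arm $k$, so it occurs at most once. The expected number of failures is therefore at most $1/G_n^k(r)-1$, and also at most $T$. Summing over $n$ gives the first claim.

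Arm $k$ is pulled at most once while it has $n$ rewards. The conditional probability that this pull occurs by time $T$ with an index at least $r$ is at most $\min(1,TG_n^k(r))$. Summing over $n\ge\lfloor L\rfloor$ and using Lemma 2.1 (ii) gives the tail bound.

By Jensen's inequality, $\phi=-\mathbb E[\Lambda(\lambda(Y-r))]$ is positive for small $\lambda>0$. Fix any $\lambda<\bar\lambda(r)$ with $\phi>0$, and fix $\delta>0$. We split $\sum_n\mathbb E[\min(1,TG_n^k(r))]$ into three ranges.

- The terms with $n\le(1+\delta)\log T/\phi$ are at most $1$ each.
- For a large enough constant $C'$, the terms with $n\ge C'\log T$ sum to $\mathcal O(1)$ by Lemma 2.1 (ii).
- In between, Lemma 2.1 (i) gives $TG_n^k(r)\le C_\lambda\exp\big(\frac{n\phi}{1+\delta}+\sum_{i\le n}\Lambda(\lambda(Y_i-r))\big)$. This bound tends to $0$ in probability as $n\to\infty$, so these terms sum to $o(\log T)$.

Letting $\delta\to0$ and optimising over $\lambda$ gives the last claim. ∎

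*Proof of Theorem 1.3.* **Upper bound on the exponent.** We may assume $s^\star(\mu_2+)>0$. Take $\mu_2<r_0<r'<\mu_1$ and $s\in(0,1]$ with $s<s^\star(r')$. Then
$$T-N_T^1\le D_T(r_0)+\sum_{k\ge2}U_T^k(r_0). \tag{5}$$
For $G\in[0,1]$, we have $\min(T,1/G-1)\le2(1-G)+T^{1-s}G^{-s}\mathbb 1_{G<1/2}$. Lemmas 2.1 and 3.1 and Proposition 2.3 (i) therefore give $\mathbb E[D_T(r_0)]=\mathcal O(T^{1-s})$. Hence $\mathbb E[\mathcal R_T]=\mathcal O(T^{1-s}+\log T)$, and we let $r'\downarrow\mu_2$.

**Upper bound on the constant.** If $s^\star(\mu_2+)>1$, we can take $s=1$ above, so $\mathbb E[D_\infty(r_0)]<\infty$. By (5), the event $N_{t-1}^1<t/2$ implies that $D_\infty(r_0)>t/4-1$, or that $U_t^k(r_0)>t/(4K)$ for some $k\ge2$. The probabilities of these events are summable in $t$.

For $r\in(\mu_2,\mu_1)$, the expected number of rounds in which the index of arm $1$ is less than $r$ is thus at most
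$$\sum_t\Big(\mathbb P(N_{t-1}^1<t/2)+\sum_{n\ge t/2}\mathbb E[1-G_n^1(r)]\Big)<\infty.$$
Every pull of arm $k$ outside these rounds is counted by $U_T^k(r)$. Lemma 3.1 and $r\uparrow\mu_1$ prove (ii).

**Lower bound on the constant.** Take $\mu_1<r<r'$ with $I=I_k(r')<\infty$; if there is no such $r'$, there is nothing to prove. Fix $\delta\in(0,1)$. By Lemma 2.1 (iii) and Proposition 2.3 (ii), almost surely
$$\Xi:=\inf_nG_n^k(r)e^{n(I+\delta)}>0.$$
Whenever the index of arm $k$ reaches $r$, so does the index of the pulled arm. Therefore
$$\mathbb E\Big[\sum_{t\le T}G^k_{N_{t-1}^k}(r)\Big]\le\sum_{j=1}^K\mathbb E[U_T^j(r)]=\mathcal O(\log T).$$
On the event $N_T^k\le(1-\delta)\log T/(I+\delta)$, the sum on the left is at least $\Xi T^\delta$. By Markov's inequality, the probability of this event tends to $0$. Letting $\delta\to0$ and $r'\downarrow\mu_1$ proves (iii).

**Lower bound on the exponent.** We may assume $s^\star(\mu_2-)<1$. Take $r<\mu_2$ and $s^\star(r)<s<1$. There is a $\lambda<\bar\lambda(r)$ such that the variables $\xi_i=-\Lambda(\lambda(Y_i^1-r))$ satisfy $\mathbb E[e^{s\xi_1}]>1$.

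For large $L$, the convex function $\kappa(t)=\log\mathbb E[e^{t\xi_1}\mathbb 1_{|\xi_1|\le L}]$ satisfies $\kappa(0)\le0<\kappa(s)$. In particular $\kappa'(s)>0$. Choose $0<\eta<\kappa'(s)$ with $2s\eta<\kappa(s)$, and set $x=\kappa'(s)-\eta$. Tilting by $e^{s\xi_i}\mathbb 1_{|\xi_i|\le L}$ and applying the law of large numbers gives, for large $n$,
$$\mathbb P\Big(\sum_{i\le n}\xi_i\ge nx\Big)\ge\frac12e^{n\kappa(s)-ns(x+2\eta)}\ge e^{-nsx}.$$

We next look at arm $2$. With positive probability, all partial sums of $Y_i^2-r$ are nonnegative. In that case every $G_n^2(r)$ is positive, because the weighted sum has nonnegative conditional mean. Moreover, $\sum_n(1-G_n^2(r))<\infty$ almost surely. Hence, for some integer $m\ge1$, the event
$$\mathcal E_2=\Big\{\sum_n\big(1/G_n^2(r)-1\big)\le m/4\Big\}$$
has positive probability.

Let $n=\lceil\log(4C_\lambda T)/x\rceil$ and
$$\mathcal E_1=\Big\{\sum_{i\le n}\xi_i\ge nx\ \text{ and }\ \xi_{n+1},\dots,\xi_{n+m}\ge0\Big\}.$$
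Since $\mathbb P(\xi_1\ge0)>0$ and the arms are independent, $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge cT^{-s}$. On $\mathcal E_1$, Lemma 2.1 (i) gives $G_j^1(r)\le1/(4T)$ for $n\le j\le n+m$.

Given rewards in $\mathcal E_1\cap\mathcal E_2$, each of the following holds with probability at least $3/4$:

- $D_T(r)<m$, by Lemma 3.1 applied to arm $2$;
- the index of arm $1$ stays below $r$ in all rounds up to $T$ in which it has between $n$ and $n+m$ rewards.

When both hold, every pull of arm $1$ in that range is counted by $D_T(r)$, so $N_T^1<n+m$. Thus $\mathbb E[\mathcal R_T]\ge cT^{1-s}$ for large $T$, which completes the proof of (i). ∎

## 4 Which weights for which rewards? Three statistical models

We recall the lower bound of Burnetas and Katehakis (1996). If a policy has expected regret at most $T^{o(1)}$ on every instance with arms in a family $\mathcal F$, then
$$\liminf_{T\to\infty}\frac{\mathbb E[N_T^k]}{\log T}\ge\frac1{\mathcal K_{\inf}^{\mathcal F}(\nu_k;\mu_1)},\qquad\mathcal K_{\inf}^{\mathcal F}(\nu;r)=\inf\{\mathrm{KL}(\nu\|\nu'):\nu'\in\mathcal F\text{ has mean}>r\}.$$
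A policy is *asymptotically optimal* on an instance if it attains this bound for every suboptimal arm.

### Bounded rewards

For the family of all laws on $[0,1]$ and $r\in(0,1)$, the function $\mathcal K_{\inf}(\nu;r)$ is continuous in $r$ and equals $\sup_{0\le\lambda<1/(1-r)}\mathbb E[\log(1-\lambda(Y-r))]$ (Honda and Takemura, 2010).

Let $v_Z$ be the largest $v\ge0$ such that
$$M(x)^{-v}\le1-vx\quad\text{for all }x<a. \tag{6}$$
The set of such $v$ is a closed interval containing $0$, and $v_Z\le1/a$. For $v>0$, inequality (6) says that $M$ dominates the moment generating function of the Gamma law with mean $1$ and variance $v$.

**Theorem 4.1** (Characterisation of Dirichlet sampling). *Consider setting (B).*

*(i) The supremum over instances of $\limsup_T\log(1+\mathbb E[\mathcal R_T])/\log T$ equals $(1-v_Z)_+$. It is approached by two-armed Bernoulli instances, even with $\liminf$ in place of $\limsup$.*

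*(ii) The expected regret is $\mathcal O(\log T)$ on every instance if and only if $M(x)\ge1/(1-x)$ for all $x<1$.*

*(iii) The policy is asymptotically optimal on every instance if and only if $Z$ is exponential. Any other weight law fails on a two-armed Bernoulli instance.*

*Proof of Theorem 4.1.* **Sufficiency.** Let $v>0$ satisfy (6), and let $Y\in[0,1]$ have mean greater than $r$. For $\lambda<\bar\lambda(r)$ we have $v\lambda\le1/(1-r)$. For $\beta>1$, convexity in $\lambda$ gives
$$\mathbb E\big[M(\lambda(Y-r))^{-\beta v}\big]\le\mathbb E\big[(1-v\lambda(Y-r))^\beta\big]\le\max\Big\{1,\ \mathbb E\Big[\Big(\frac{1-Y}{1-r}\Big)^\beta\Big]\Big\}. \tag{7}$$
The right-hand side equals $1$ when $\beta$ is close to $1$. Hence $s^\star(\mu_2+)>v_Z$ on every instance, whenever $v_Z>0$.

**Necessity.** Let $s>v_Z$ and $\psi(x)=M(x)^{-s}-1+sx$. Then $\psi(x_0)>0$ for some nonzero $x_0<a$, while $\psi(x)=\mathcal O(x^2)$ near $0$. Take $x_1$ of the opposite sign, and let $X$ be the centred variable supported on $\{x_0,x_1\}$. For small $|x_1|$,
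$$\mathbb E[M(X)^{-s}]-1=\frac{|x_1|\psi(x_0)+|x_0|\psi(x_1)}{|x_0|+|x_1|}>0.$$
We can write $X=\lambda(Y-r)$ with $Y\sim\mathcal B(r)$ and $\lambda(1-r)<a$. The strict inequality persists for $Y\sim\mathcal B(\mu_1)$ with $\mu_1$ slightly larger than $r$. Any $\mu_2\in(r,\mu_1)$ then satisfies $s^\star(\mu_2-)\le s$.

The condition in (ii) is equivalent to $v_Z\ge1$. Parts (i) and (ii) now follow from Theorem 1.3.

**Uniqueness.** For exponential weights, $a=1$ and $-\Lambda(x)=\log(1-x)$. Thus $I_k=\mathcal K_{\inf}(\nu_k;\cdot)$, which recovers the theorem of Riou and Honda (2020).

Let $Z$ be any other weight. By (i), we may assume $v_Z\ge1$. Then $a\le1$, so $Z$ is unbounded, and $-\Lambda(x)\le\log(1-x)$ for all $x\le1$. This inequality is strict at some $x_0\in(-1,0)$, because a Laplace transform is determined by its values on an interval.

Take Bernoulli arms with $\mu_1=1/2$ and $\mu_2=(1+x_0)/2$. On $[0,2]$, the map $\lambda\mapsto\mathbb E_{\nu_2}[\log(1-\lambda(Y-1/2))]$ has the unique maximiser $\lambda=-2x_0$. At this point, $\lambda(Y-1/2)$ takes the values $\pm x_0$. Hence
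$$-\mathbb E_{\nu_2}[\Lambda(\lambda(Y-1/2))]<\mathcal K_{\inf}(\nu_2;1/2)\quad\text{for all }\lambda\in[0,2].$$
The map $(\lambda,r)\mapsto-\mathbb E_{\nu_2}[\Lambda(\lambda(Y-r))]$ is upper semicontinuous, and $\bar\lambda(r)\le1/(1-r)$. Compactness gives $I_2(\mu_1+)<\mathcal K_{\inf}(\nu_2;\mu_1)$, and Theorem 1.3 (iii) concludes the proof. ∎

**Examples.**

- **Gamma weights** with variance $v$ have $v_Z=v$. The $\mathrm{Dir}(\alpha,\dots,\alpha)$ bootstrap with $\alpha>1$ therefore has worst-case exponent exactly $1-1/\alpha$.
- **Bounded and Poisson weights** have $a=\infty$, hence worst-case exponent $1$. For Poisson weights and Bernoulli arms with $0<\mu_2<\mu_1=0.05$, inequality (2) gives $\mathbb E[\mathcal R_T]\ge T^{0.94}$ for large $T$.
- **Unit variance weights** can satisfy (ii) only if their skewness is exactly $2$, since $M(x)-1/(1-x)=(\mathbb E[Z^3]-6)x^3/6+\mathcal O(x^4)$.
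- **Other admissible unit variance weights exist.** Let $L_4$ be the fourth Laguerre polynomial. For small $\varepsilon>0$, the density $e^{-z}(1+\varepsilon L_4(z))$ has $M(x)=\frac1{1-x}+\frac{\varepsilon x^4}{(1-x)^5}$. Its regret is always logarithmic, but not always optimal.

**Remark 4.2.** Assumption 7.2 of Saux (2024) takes weights bounded away from $0$ and $\infty$. By (2), they give $\mathbb E[\mathcal R_T]=T^{1-o(1)}$ whenever $\mathbb P(Y^1<\mu_2)>0$. This does not refute Conjecture 7.9 of that work, where the exploration data may depend on the horizon and the confidence level.

### Symmetric rewards

We call *$p$-subsampling* the weight $Z\sim\mathcal B(p)/p$. Its index is the plain average of a random subsample that keeps each reward with probability $p$. Its moment generating function $M_p(x)=1-p+pe^{x/p}$ is nonincreasing in $p$. For any weight law, Jensen's inequality on the event $\{Z>0\}$ gives
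$$M\ge M_p\quad\text{whenever }\pi_0\ge1-p. \tag{8}$$

**Theorem 4.3** (Characterisation of half-sampling). *Consider setting (S).*

*(i) The expected regret is $T^{o(1)}$ on every instance with symmetric arms if and only if $\pi_0\ge1/2$. In that case it is $\mathcal O(\log T)$ whenever $\nu_1$ is symmetric and $\mu_1$ belongs to its support.*

*(ii) Among these weight laws, $\frac12$-subsampling maximises $I_k(r)$ for every arm and every $r$.*

*(iii) On every Gaussian instance, $\frac12$-subsampling is asymptotically optimal for the family of light tailed symmetric laws.*

*Proof of Theorem 4.3.* Suppose $\pi_0<1/2$. Take $\nu_1$ uniform on $\{-1,1\}$, and let $\nu_2$ be its translate by $-1/2$. Then (2) gives $s^\star(\mu_2-)<1$, so the regret is polynomial.

Suppose $\pi_0\ge1/2$. Then (8) gives $1/M\le1/M_{1/2}=1-\tanh$, which proves (ii). Let $\nu_1$ be symmetric and $r<\mu_1$. Since $\tanh$ is odd and increasing,
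$$g(\lambda):=\mathbb E[1-\tanh(\lambda(Y^1-r))]<1\quad\text{for all }\lambda>0.$$
Hence $s^\star(r)\ge1$.

If $\mu_1$ is in the support, then $\limsup_{\lambda\to\infty}g(\lambda)\le2\mathbb P(Y^1\le r)<1$. Thus $\sup_{\lambda\ge\lambda_0}g(\lambda)<1$ for every $\lambda_0>0$. The function $\lambda\mapsto\mathbb E[(1-\tanh(\lambda(Y^1-r)))^2]$ has a negative derivative at $0$, so it is at most $1$ on some interval $[0,\lambda_0]$. For $\lambda\ge\lambda_0$, we use $(1-\tanh)^s\le2^{s-1}(1-\tanh)$ with $s>1$ close to $1$. Together these give $s^\star(r)>1$, which completes (i).

For (iii), let $\nu_k=\mathcal N(\mu_k,\sigma_k^2)$ and $r>\mu_k$. Define $\nu_k^r=\frac12\nu_k+\frac12\mathcal N(2r-\mu_k,\sigma_k^2)$. The choice $\lambda=(r-\mu_k)/\sigma_k^2$ gives
$$I_k(r)\ge\mathbb E\Big[\log\frac2{1+e^{2\lambda(Y-r)}}\Big]=\mathrm{KL}(\nu_k\|\nu_k^r).$$
The right-hand side is continuous in $r$, and $\nu_k^r$ is symmetric with mean $r$. Hence $I_k(\mu_1-)\ge\mathrm{KL}(\nu_k\|\nu_k^{\mu_1})\ge\mathcal K_{\inf}^{\mathcal F}(\nu_k;\mu_1)$, and Theorem 1.3 (ii) applies. ∎

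### Second order sub-Gaussian rewards

Following Saux (2024, Definition 4.1), a law belongs to $\mathcal F^2_{\mathcal G,\rho}$, where $\rho\in(0,1]$, if its centred version $X$ satisfies, for some $R>0$,
$$\mathbb E[e^{tX^2}]\le(1-2R^2t)^{-1/2}\ \text{ for }0\le t<\tfrac1{2R^2},\qquad\mathbb E[e^{-tX^2}]\le(1+2\rho^2R^2t)^{-1/2}\ \text{ for }t\ge0. \tag{9}$$
The scale $R$ is unknown to the learner. We show that $\rho$ determines how much of its history the policy can afford to keep. Define
$$p_-=\frac{\rho}{50\sqrt{\log(12/\rho)}},\qquad p_+=\frac{\rho}{\sqrt{\log(1/\rho)}}.$$

**Theorem 4.4** (Critical subsampling rate). *Consider setting (S).*

*(i) If $p<p_-$ and $\nu_1\in\mathcal F^2_{\mathcal G,\rho}$, then $p$-subsampling has logarithmic regret. Every $R_k$-sub-Gaussian arm $k\ge2$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_T^k]}{\log T}\le\frac1p\Big(1+\frac{2R_k^2}{\Delta_k^2}\Big).$$

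*(ii) If $\rho\le1/4$, every weight law with $\mathbb P(Z>0)>p_+$ has polynomial regret on some instance with arms in $\mathcal F^2_{\mathcal G,\rho}$.*

*(iii) If $\rho\le1/4$, any policy whose expected regret is at most $T^{o(1)}$ on $\mathcal F^2_{\mathcal G,\rho}$ satisfies $\liminf_T\mathbb E[N_T^k]/\log T\ge3/(4p_+)$ for every suboptimal Gaussian arm.*

*Proof of Theorem 4.4.* **Proof of (i).** Let $X=Y^1-\mu_1$, and take $R=1$ by scaling. Define the increasing function
$$h(u)=\frac{e^u-1}{1+p_-(e^u-1)}.$$
We claim that $\mathbb E[h(\lambda X)]\ge0$ for all $\lambda>0$. Given this claim, Bernoulli's inequality yields
$$\mathbb E\big[(1+p(e^{\lambda X}-1))^{-p_-/p}\big]\le\mathbb E\big[(1+p_-(e^{\lambda X}-1))^{-1}\big]=1-p_-\mathbb E[h(\lambda X)]\le1.$$
Hence $s^\star(r)\ge p_-/p>1$ for all $r<\mu_1$.

To prove the claim, we use two elementary inequalities, valid for $u>0$:
$$\frac1{e^u-1}\le\frac1u-\frac1{u+2},\qquad\frac1{1-e^{-u}}\ge\frac1u+\frac12.$$
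Set $u_0=1/p_--2$. Since $p_-\le1/4$, they imply
$$h(u)\ge\min(u,u_0),\qquad-h(-u)\le\frac{u}{1+u/4}.$$
Let $m=\mathbb E[X_+]=\mathbb E[X_-]$. By Jensen's inequality, it is enough to show
$$\mathbb E[\min(\lambda X_+,u_0)]\ge\frac{\lambda m}{1+\lambda m/4}. \tag{10}$$

The identity $|x|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tx^2})t^{-3/2}dt$ and (9) give $\mathbb E|X|\ge\rho\sqrt{2/\pi}$. Thus $m\ge\rho/3$. Also $\mathbb E[e^{X^2/4}]\le\sqrt2$, so $\mathbb E[(X-A)_+]\le2e^{-A^2/4}$ for $A\ge0$.

Let $A_0=2\sqrt{\log(12/\rho)}$. Since $Ae^{-A^2/4}$ decreases for $A\ge A_0$, we obtain $\mathbb E[(X-A)_+]\le mA_0/(2A)$ in that range.

Set $\lambda_0=u_0/A_0$. The definition of $p_-$ gives $\lambda_0\ge24/\rho$, so $\lambda_0m\ge8$. For $\lambda=t\lambda_0$ with $t\le1$, the choice $A=u_0/\lambda$ gives
$$\mathbb E[\min(\lambda X_+,u_0)]\ge\lambda m\Big(1-\frac t2\Big)\ge\frac{\lambda m}{1+2t}\ge\frac{\lambda m}{1+\lambda m/4}.$$
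For $\lambda\ge\lambda_0$, the left-hand side of (10) is at least $\lambda_0m/2\ge4$, while the right-hand side is less than $4$. This proves the claim.

Finally, let $r>\mu_k$ and $u=(r-\mu_k)^2/(2R_k^2)$. Jensen's inequality and the sub-Gaussian bound give $I_k(r)\ge-\log(1-p+pe^{-u})\ge pu/(1+u)$. Theorem 1.3 (ii) completes (i).

**Proof of (ii) and (iii).** Let $X=\sigma G+H(B-p_+)$, where $G\sim\mathcal N(0,1)$ and $B\sim\mathcal B(p_+)$ are independent, $\sigma\ge0$ and $H>0$. We check that $X$ satisfies (9).

The variable $B$ is sub-Gaussian with squared parameter $\frac{1-2p_+}{2\log((1-p_+)/p_+)}$ (Kearns and Saul, 1998). Since $p_+\le\rho\le1/4$, this is at most $1/\log(1/\rho)=p_+^2/\rho^2$. So $X$ is $R$-sub-Gaussian with $R^2=\sigma^2+H^2p_+^2/\rho^2$. Integrating its moment generating function against a Gaussian density gives the first half of (9).

For the second half, we use $|B-p_+|\ge p_+$ and $e^{-u}\le(1+2u)^{-1/2}$:
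$$\mathbb E[e^{-tX^2}]\le\frac{e^{-tH^2p_+^2/(1+2t\sigma^2)}}{\sqrt{1+2t\sigma^2}}\le\big(1+2t(\sigma^2+H^2p_+^2)\big)^{-1/2}\le(1+2\rho^2R^2t)^{-1/2}.$$

Taking $\sigma=0$ shows that $\nu_1=\mathcal B(p_+)$ and its translate $\nu_2$ by $-p_+/2$ lie in $\mathcal F^2_{\mathcal G,\rho}$. If $\pi_0<1-p_+$, then (2) gives $s^\star(\mu_2-)<1$. This proves (ii).

For (iii), let $\nu_k=\mathcal N(\mu_k,\sigma_k^2)$, and let $\nu'$ be the law of $\mu_k+\sigma_kG+HB$. This law lies in $\mathcal F^2_{\mathcal G,\rho}$, and its mean exceeds $\mu_1$ for large $H$. Since $\mathrm{KL}(\nu_k\|\nu')\le-\log(1-p_+)\le4p_+/3$, the Burnetas–Katehakis bound concludes the proof. ∎

**Remark 4.5** (The price of $\rho$). For $\rho\le1/4$ and Gaussian arms with $\Delta_k\ge\sigma_k$, parts (i) and (iii) match up to a universal constant when $p=p_-/2$. The optimal coefficient of $\log T$, among all policies, is then of order $\sqrt{\log(1/\rho)}/\rho$. Corollary 4.19 of Saux (2024) states the coefficient $2\sigma_k^2/(\rho^2\Delta_k^2)$. Part (i) improves its order in $\rho$ when $\Delta_k$ is comparable to $\sigma_k$. Part (iii) shows that it cannot hold for arbitrarily large gaps.

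## 5 Extension to linear bandits

Let $\mathcal X$ be a finite set spanning $\mathbb R^d$, and let $\mathcal X_t\subseteq\mathcal X$ be any fixed sequence of action sets. Action $x$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_x=\langle\theta^\star,x\rangle\in(0,1)$.

We run LinDS (Saux, 2024, Algorithm 6) with the quadratic loss, no projection, and the exploration pairs $(x,0)$ and $(x,1)$ for each $x\in\mathcal X$. At each round, it draws fresh weights, computes a weighted least squares solution $\widetilde\theta_t$, and plays a maximiser of $\langle\widetilde\theta_t,x\rangle$ over $\mathcal X_t$.

**Theorem 5.1** (Logarithmic regret of LinDS). *If $M(x)\ge1/(1-x)$ for all $x<1$, in particular for exponential weights, then LinDS satisfies $\mathbb E[\mathcal R_T]=\mathcal O(\log T)$.*

*Proof of Theorem 5.1.* At a given round, let $W_x$ be the total weight of action $x$, and let $\widetilde\mu_x$ be its weighted average reward, exploration rewards included. Then $\widetilde\theta_t$ minimises $\sum_xW_x(\widetilde\mu_x-\langle\theta,x\rangle)^2$, where terms with $W_x=0$ are omitted. We may assume that the $\mu_x$ are not all equal. Let $\Delta$ be their smallest nonzero difference.

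**Each average can return to its mean.** Fix an action with mean $\mu$, and fix $0<\varepsilon<\min(\mu,1-\mu)$. Let $H_n=\mathbb P(|\widetilde\mu-\mu|\le\varepsilon\mid\mathbb Y)$ when the action has $n$ rewards. We claim that $\mathbb E[\sup_n1/H_n]<\infty$.

Since $0<a\le1$, for each $\delta>0$ we have $\mathbb P(z<Z\le(1+\delta)z)>0$ for all large $z$. The two exploration rewards can therefore receive arbitrarily large weights in a ratio close to $\mu:(1-\mu)$. This shows that $H_n\ge c_n$ for some deterministic $c_n>0$. The Cramér–Chernoff bound also gives $\mathbb E[1-H_n]\le Ce^{-cn}$.

Round the rewards down to the grid $(\varepsilon/4)\mathbb Z$, and let $\widehat\nu$ be the rounded law. Rounding moves $\widetilde\mu$ by at most $\varepsilon/4$. Suppose that the rounded empirical laws converge to some $Q$ with $m_Q\le\mu$. Lemma 2.2 (ii), with $r=\mu-\varepsilon/2$ and tolerance $\varepsilon/4$, gives $\limsup-n^{-1}\log H_n\le I(Q,r)$.

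The mean of $\widehat\nu$ exceeds $r$. By (7) with $v=1$ and the Donsker–Varadhan inequality, $\beta I(Q,r)\le\mathrm{KL}(Q\|\widehat\nu)$ for some $\beta>1$ that does not depend on $Q$. If $m_Q>\mu$, the same argument applies to the reflected rewards $1-y$, with $r=1-\mu-\varepsilon/2$.

Summing over empirical laws as in Proposition 2.3 gives $\mathbb E[H_n^{-\beta}]\le e^{o(n)}$ for some $\beta>1$. Hölder's inequality then yields
$$\mathbb E\Big[\sup_n\frac1{H_n}\Big]\le2+\sum_n\mathbb E\big[H_n^{-1}\mathbb 1_{H_n<1/2}\big]<\infty.$$

**An optimal action always has a chance.** When all $W_x$ are positive, $\widetilde\theta_t$ is a convex combination of the vectors that interpolate $(\widetilde\mu_x)$ on the bases of $\mathbb R^d$ contained in $\mathcal X$ (Ben-Tal and Teboulle, 1990). Hence
$$\max_x|\langle\widetilde\theta_t-\theta^\star,x\rangle|\le C_{\mathcal X}\max_x|\widetilde\mu_x-\mu_x|,$$
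where $C_{\mathcal X}$ depends only on $\mathcal X$.

Take $\varepsilon<\Delta/(2C_{\mathcal X})$. Given $\mathbb Y$ and the past, an optimal action is played at each round with probability at least $\Gamma=\prod_x\inf_nH_n^x$. The reward sequences of distinct actions are independent, so $\mathbb E[1/\Gamma]<\infty$.

**Well-sampled actions are well estimated.** We apply Bernstein's inequality, with a union bound over rounds, actions and sample sizes. With probability at least $1-1/T$, at all rounds up to $T$, an action with $n$ rewards satisfies
$$|W_x-n|+W_x|\widetilde\mu_x-\mu_x|\le C\big(\sqrt{n\log T}+\log T\big).$$
On this event, $W_x\ge n/2$ as soon as $n\ge C'\log T$, for a large enough $C'$. It follows that $W_x(\widetilde\mu_x-\mu_x)^2\le C\log T$ for all $n$; for $n<C'\log T$, we use $|\widetilde\mu_x-\mu_x|\le1$.

Least squares is an orthogonal projection, so
$$\sum_xW_x\langle\widetilde\theta_t-\theta^\star,x\rangle^2\le\sum_xW_x(\widetilde\mu_x-\mu_x)^2\le C|\mathcal X|\log T.$$
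There is thus an integer $L=\mathcal O(\log T)$ such that, on this event, every action with at least $L$ rewards is estimated with an error less than $\Delta/2$.

**Counting.** On the same event, a suboptimal action is played only if it has fewer than $L$ rewards, or if all optimal actions of $\mathcal X_t$ do. The first case occurs at most $|\mathcal X|L$ times.

In each round where all optimal actions have fewer than $L$ rewards, one of them is played with conditional probability at least $\Gamma$. Such plays also occur at most $|\mathcal X|L$ times. The expected number of these rounds is therefore at most $|\mathcal X|L\,\mathbb E[1/\Gamma]$. Altogether,
$$\mathbb E[\mathcal R_T]\le1+|\mathcal X|L\big(1+\mathbb E[1/\Gamma]\big)=\mathcal O(\log T).\qquad∎$$

## Conclusion

The Gaussian approximation of a weighted bootstrap sees only two moments of the weights. Expected regret is decided by rare samples of size about $\log T$, where the whole moment generating function matters. This singles out exponential weights for bounded rewards and half-sampling for symmetric ones.

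Our results are asymptotic and concern a fixed instance. At the boundary $s^\star(\mu_2+)=1$, we prove only a $T^{o(1)}$ bound. We do not treat heavy tailed weights, or the round-based version of Dirichlet sampling with data-dependent bonuses. The constant in Theorem 5.1 is not claimed to be optimal.

**Take-home message:**

☞ **Choosing the bootstrap weights is choosing a model for the rewards.**

- For rewards with a known range, exponential weights are the only asymptotically optimal choice.
- For symmetric rewards of unknown scale, keep a random half of the history.
- For $\rho$-second order sub-Gaussian rewards with small $\rho$, keep a fraction of order $\rho/\sqrt{\log(1/\rho)}$.
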